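# Molecular Approximation of Maximum Likelihood Estimators in Size-Independent Time on Hyperfinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a detailed balanced reaction scheme that fits binary graphical models on graphs of bounded degree, with parameters in a bounded box. It is specified by linearly many local rules. The data enter as initial concentrations, and the equilibrium maximizes the likelihood up to a bias that can be made arbitrarily small.

We determine the graphs on which the scheme is fast. On every hyperfinite class, including planar graphs and lattices, it brings the log-likelihood per site within any prescribed distance of the maximum in a time independent of the size of the graph. This holds for all data, with no mixing assumption. On every other class, suitable data and initial parameter concentrations defeat any such time bound.

On planar graphs and lattices, suppose further that the estimator lies well inside the box and that the fitted model has strong spatial mixing. Then convergence is exponential, down to the bias, at a size-independent rate. No mixing is required of the parameters visited on the way.

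## 1 Introduction

A cell must draw its inferences with chemical reactions. Gopalkrishnan [1] showed that reversible reactions suffice for a basic statistical task. If a network conserves the sufficient statistics of a log-linear model, then its entropy maximum is the maximum likelihood distribution. His construction has one species per outcome and at least as many reactions as the design matrix has kernel dimensions. For a graphical model on $n$ binary variables both numbers are exponential, and he asked for a scheme suited to such models.

There is also a question of time. A convergence theorem for each fixed network does not tell us whether relaxation to equilibrium remains a useful algorithm as $n$ grows. We address both questions.

**The problem:** Consider a square grid with $n$ sites. An observation is the set $\sigma$ of sites that are on, and the model is
$$q_\theta(\sigma)\propto\exp\Big(\sum_{v\in\sigma}\theta_v+\sum_{\text{edges }uv\subseteq\sigma}\theta_{uv}\Big).$$
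We store an observation on one molecule $X_\sigma$, called a *strand*. Reactions should read and rewrite strands locally, so that one rule stands for many reactions. Starting from the data, they should find the most likely $\theta$.

There are two obstacles. The first is that local reactions among strands alone cannot do this for all data. On the torus $(\mathbb Z/L)^3$, let the data be the law of $\sigma(x)=f(x_i)$, where the axis $i$ and the function $f:\mathbb Z/L\to\{0,1\}$ are uniformly random. The fitted model is the zero-field ferromagnet with edge correlation $2/3$, and it has full support. In every data strand, each site $x$ agrees with the majority of its three predecessors $x-e_1,x-e_2,x-e_3$. Rewrite any number of these strands inside a cube of side less than $L/2$. At a rewritten site of least coordinate sum, the total number of agreements with its predecessors drops. So no such reaction conserves the sufficient statistics, and the data never move.

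The second obstacle is that local dynamics on the grid mixes exponentially slowly at low temperature. A learning trajectory can pass through such parameters even if it does not end there.

**Our contribution:** We add a dilute species $\Theta_j$ for each parameter, and prove convergence bounds that do not need the strands to mix along the way. Degrees and parameters are bounded throughout.

- Definition 4 describes the scheme. On the grid its main rule is
$$X_\sigma+\Theta_v+\sum_{u\sim v,\ u\in\sigma}\Theta_{uv}\ \rightleftharpoons\ X_{\sigma\cup v}.$$
Two further reversible reactions buffer each $\Theta_j$. The estimate $\theta_j$ is the logarithm of its rescaled concentration.

- Theorem 3 shows that the scheme reaches any fixed accuracy per site in size-independent time, for all data and all admissible initial parameters, **if and only if the class of graphs is hyperfinite**.

- Theorem 4 finds the worst-case rate on planar graphs. Apart from the bias, the time-averaged error per site is of order $1/\log t$.

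- Theorem 5 treats uniformly hyperfinite classes, which include planar graphs and lattices. If the estimator lies well inside the box and the *fitted* model has strong spatial mixing, then total error $\eta$ is reached in time $O(\log(n/\eta))$ with a suitable buffer. The proof rests on a new inequality, Theorem 1.

- Proposition 1 shows that, for fixed accuracy per site, the number of strand molecules needed does not depend on $n$.

## 2 Maximum Likelihood Estimation in graphical models

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$. Fix $\beta>1$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\Delta$ and $\beta$, and they may change from line to line. We write $|\cdot|$ for the Euclidean norm, $p(f)$ for an expectation, and $D$ for relative entropy.

**Definition 1 (Model).** Identify $\Omega=\{0,1\}^V$ with the subsets of $V$. Let $\mathcal J$ be a family of nonempty cliques that contains all vertices and edges. Put $A_j(\sigma)=\mathbf 1\{j\subseteq\sigma\}$ and $q_\theta=e^{\theta\cdot A}/Z(\theta)$. The **data** is any distribution $p_0$ on $\Omega$. With $\mu=p_0(A)$, the **log-likelihood** and its maximum over the box are
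$$\ell(\theta)=\theta\cdot\mu-\log Z(\theta),\qquad \ell^*=\max_{|\theta|_\infty\le\beta}\ell(\theta).$$

The function $\ell$ is concave and $1$-Lipschitz in $|\cdot|_1$. If $|\theta|_\infty\le\beta+1$, the probability that a site is on, given any set of other sites, lies in $[c,1-c]$.

We measure how far a distribution $p$ is from local equilibrium at $\theta$ by
$$I_\theta(p)=\sum_v I_{\theta,v}(p),\qquad I_{\theta,v}(p)=\mathbb E_p\,D\big(p(\cdot\mid\sigma_{V\setminus v})\,\big\|\,q_\theta(\cdot\mid\sigma_{V\setminus v})\big).$$

**Definition 2 (Hyperfiniteness [2]).** A class $\mathcal G$ of graphs is **hyperfinite** iff for every $\rho>0$ there is $s$ with the following property. Every $G\in\mathcal G$ has a set $S$ of at most $\rho n$ vertices such that all components of $G-S$ have at most $s$ vertices. The class is **uniformly hyperfinite** iff the same holds with a random set $S$ satisfying $\Pr[v\in S]\le\rho$ for every $v$, in place of the size bound.

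Subgraphs of $\mathbb Z^d$ are uniformly hyperfinite: remove a randomly shifted grid of hyperplanes. So are planar graphs of bounded degree [3].

A graph has *cutwidth* at most $\omega$ iff its vertices can be ordered so that at most $\omega$ edges leave each initial segment. Suppose the components of $G-S$ have at most $s\ge1$ vertices and cutwidth at most $\omega$. We then put $\kappa_S=C_0s^2e^{C_0\omega}$, where $C_0=C_0(\Delta,\beta)\ge10$ is large enough for the next lemma. One may always take $\omega=\Delta s$. The lemma is standard (compare [4]).

**Lemma 1.** For every $p$ and every $|\theta|_\infty\le\beta+1$,
$$\mathbb E_p\,D\big(p(\cdot\mid\sigma_S)\,\|\,q_\theta(\cdot\mid\sigma_S)\big)\le\kappa_S\sum_{v\notin S}I_{\theta,v}(p).$$
Consequently $D(p\|q_\theta)\le C|S|+\kappa_SI_\theta(p)$.

*Proof.* Given $\sigma_S$, the measure $q_\theta$ is a product over components. By tensorization of entropy it suffices to treat one component with all other sites fixed. Call its measure $\nu$, and order its sites as in the definition of cutwidth.

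For configurations $\tau,\tau'$, let $\zeta_k,\zeta_k'$ result from exchanging their first $k$ sites. The exchange is a bijection on pairs, and $\nu(\tau)\nu(\tau')\le e^{C\omega}\nu(\zeta_k)\nu(\zeta'_k)$. Cauchy–Schwarz along the path $(\zeta_k)_k$ gives
$$\operatorname{Var}_\nu f\le Cse^{C\omega}\sum_v\nu(\operatorname{Var}_vf),$$
where $\operatorname{Var}_v$ is the variance in site $v$ given the rest.

For every measure $\nu$ on a finite set and every $f\ge0$ we have
$$\operatorname{Var}_\nu\sqrt f\le\operatorname{Ent}_\nu f\le\big(2+\log(1/\min\nu)\big)\operatorname{Var}_\nu\sqrt f;$$
see [5, Appendix] for the upper bound. Here $\log(1/\min\nu)\le Cs$. Therefore $\operatorname{Ent}_\nu f\le\kappa_S\sum_v\nu(\operatorname{Ent}_vf)$, and taking $f$ to be a density proves the first claim.

The second claim follows from the chain rule, because $q_\theta(\sigma_S)\ge c^{|S|}$. ∎

Let $\partial_vf$ be the largest absolute change in $f$ caused by flipping site $v$, and let $\partial f=(\partial_vf)_v$.

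**Definition 3 (Strong spatial mixing).** A positive distribution $q$ is **$\gamma$-mixing** iff there is a nonnegative matrix $\Gamma$ of operator norm at most $\gamma$ such that
$$\partial_v\,q(f\mid\sigma_U)\le\sum_w\Gamma_{vw}\,\partial_wf\qquad\text{for all }f,\ U\subseteq V,\ v\in U.$$

It suffices that conditional laws whose conditions differ only at $v$ can be coupled to disagree at each $w$ with probability at most $\Gamma_{vw}$. So $\gamma$ is independent of $n$ under Dobrushin–Shlosman mixing on $\mathbb Z^d$ [6, Lemma 3]. For a ferromagnetic Ising model with arbitrary fields, the monotone coupling and the inequality of [7] let us take $\Gamma$ to be the zero-field correlation matrix. On $\mathbb Z^d$ this covers every fixed temperature above the critical one.

We will use a standard consequence of Hoeffding's lemma and the entropy inequality. If $f-\nu(f)$ is a sum of $\nu$-martingale differences whose conditional ranges have lengths at most $r_k$, then
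$$|p(f)-\nu(f)|^2\le D(p\|\nu)\sum_kr_k^2.\tag{1}$$
Revealing the sites one at a time shows that a $\gamma$-mixing $q$ satisfies
$$|p(f)-q(f)|\le\gamma\,|\partial f|\sqrt{D(p\|q)}.\tag{2}$$
The same holds for each conditional measure $q(\cdot\mid\sigma_U)$.

If $p=q_\theta$, convexity of $\log Z$ says that the error in the moments of $p$ is positively correlated with the error in $\theta$. The next theorem extends this to every $p$, at a cost proportional to its *local* disequilibrium. The measure $q_\theta$ may have several phases, and $p$ may be trapped in any of them.

**Theorem 1.** Let $G$ belong to a uniformly hyperfinite class $\mathcal G$. Let $|\theta^*|_\infty\le\beta$, and suppose $q=q_{\theta^*}$ is $\gamma$-mixing. Then for every distribution $p$ and every $|\theta|_\infty\le\beta+1$,
$$(\theta-\theta^*)\cdot\big(p(A)-q(A)\big)\ \ge\ c\big(|\theta-\theta^*|^2+D(p\|q)\big)-C\,I_\theta(p).$$
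The constants depend only on $\Delta,\beta,\gamma$ and $\mathcal G$.

*Proof.* For a random set $S$ as in Definition 2, let $Q_\rho f=\mathbb E_S\,q(f\mid\sigma_S)$. The function $q(f\mid\sigma_S)$ does not depend on sites outside $S$. Definition 3 therefore gives
$$|\partial Q_\rho f|\le\rho\gamma\,|\partial f|,\qquad q(Q_\rho f)=q(f).\tag{3}$$

*Step 1: a bound on $D(p\|q)$.* This step follows Marton [6]. Take $\rho=1/(2\gamma)$. Applying (2) conditionally on $\sigma_S$, and then Lemma 1, gives
$$|p(f-Q_\rho f)|\le C|\partial f|\sqrt{I_{\theta^*}(p)}.$$
Apply this to $Q_\rho^kf$ and sum over $k\ge0$. By (3), the sum is geometric and $Q^k_\rho f\to q(f)$. Hence $|p(f)-q(f)|\le C|\partial f|\sqrt{I_{\theta^*}(p)}$.

Linear functions $f$ now give $\sum_v(p(\sigma_v)-q(\sigma_v))^2\le CI_{\theta^*}(p)$. Since $q(\sigma_v)\in[c,1-c]$, the one-site marginals satisfy $\sum_vD(p_v\|q_v)\le CI_{\theta^*}(p)$.

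The argument also applies conditionally on any $\sigma_U$, with $S\cup U$ in place of $S$. Averaging over $\sigma_U$ yields
$$\sum_{v\notin U}\mathbb E_p\,D\big(p_v(\cdot\mid\sigma_U)\,\|\,q_v(\cdot\mid\sigma_U)\big)\le C\sum_{v\notin U}I_{\theta^*,v}(p).$$
Expand $D(p\|q)$ by the chain rule in a uniformly random order of the sites. By the last display, each of the $n$ terms has mean at most $CI_{\theta^*}(p)/n$. So $D(p\|q)\le CI_{\theta^*}(p)$.

Put $u=\theta-\theta^*$. Relative entropy to a Bernoulli law with mean in $[c,1-c]$ is comparable to the squared difference of means. Thus $I_{\theta^*}(p)\le C(I_\theta(p)+|u|^2)$, and
$$D(p\|q)\le C_1\big(I_\theta(p)+|u|^2\big).\tag{4}$$

*Step 2: a second separator.* Let $\rho\le1/(2\Delta+2)$, to be chosen below, with corresponding $s$ and $S$. Put $\Phi=u\cdot A$. We split $p(\Phi)-q(\Phi)=T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=\mathbb E_S\,p\big(\Phi-q_\theta(\Phi\mid\sigma_S)\big),\\
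T_2&=\mathbb E_S\,p\big(q_\theta(\Phi\mid\sigma_S)-q(\Phi\mid\sigma_S)\big),\\
T_3&=p(Q_\rho\Phi)-q(Q_\rho\Phi).
\end{aligned}$$

A clique meets at most one component of $G-S$. Under $q_\theta(\cdot\mid\sigma_S)$, the function $\Phi$ is therefore a sum of independent terms, whose squared ranges add up to at most $Cs|u|^2$. By (1) and Lemma 1,
$$|T_1|\le C_s|u|\sqrt{I_\theta(p)},$$
where $C_s$ may depend on $s$.

The integrand of $T_2$ equals $\int_0^1\operatorname{Var}_{q_{\theta^*+ru}}(\Phi\mid\sigma_S)\,dr$. Given all sites outside an independent set of $G-S$, the function $\Phi$ is a sum of independent one-site terms. Averaging over the classes of a proper $(\Delta+1)$-colouring gives
$$\operatorname{Var}(\Phi\mid\sigma_S)\ge\frac1{\Delta+1}\sum_{v\notin S}\mathbb E[\operatorname{Var}_v\Phi\mid\sigma_S].$$
Suppose $S$ contains neither $v$ nor a neighbour of $v$, which happens with probability at least $1/2$. Then every pattern on the neighbours of $v$ has conditional probability at least $c$. By Möbius inversion, each $u_j$ with $v\in j$ is a signed sum of the increments of $\Phi$ at $v$ over these patterns. So the term for $v$ is at least $c\sum_{j\ni v}u_j^2$. It follows that
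$$T_2\ge c_1|u|^2,$$
with $c_1$ independent of $\rho$ and $s$.

Finally $|\partial\Phi|\le C|u|$, so (2), (3) and (4) give
$$|T_3|\le C\rho\gamma^2\sqrt{C_1}\,\big(|u|^2+I_\theta(p)\big).$$
Choose $\rho$ to make this coefficient at most $c_1/4$. This fixes $s$, and then $|T_1|\le c_1|u|^2/4+CI_\theta(p)$. Altogether $p(\Phi)-q(\Phi)\ge c_1|u|^2/2-CI_\theta(p)$. Combining this with (4) proves the theorem. ∎

## 3 Reaction Networks

### 3.1 Brief review of Reaction Network Theory

Under mass-action kinetics, a reversible reaction $y\rightleftharpoons y'$ has fluxes $\varphi^+=k^+x^y$ and $\varphi^-=k^-x^{y'}$, and it contributes $(\varphi^+-\varphi^-)(y'-y)$ to $\dot x$. A positive vector $x^\circ$ is a **point of detailed balance** iff $\varphi^+=\varphi^-$ there for every reaction.

Write $d(a,b)=a\log(a/b)-a+b\ge0$ and $D(x\|x^\circ)=\sum_id(x_i,x^\circ_i)$. Along a positive trajectory, every point of detailed balance satisfies [8]
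$$-\frac{d}{dt}D(x(t)\|x^\circ)=\mathcal P:=\sum_{\text{reactions}}(\varphi^+-\varphi^-)\log\frac{\varphi^+}{\varphi^-}.\tag{5}$$
Each term of the **entropy production** $\mathcal P$ is nonnegative. The point $x^\circ$ need not have the same conserved quantities as $x(t)$.

### 3.2 A Buffered Binding Network

Fix a dilution $\varepsilon\in(0,1]$ and an integer $K\ge K_0$, where $K_0=K_0(\Delta,\beta)$ is sufficiently large. The constants $C,c$ never depend on $\varepsilon$ or $K$. Put
$$a(r)=e^{K(r-\beta)},\qquad b(r)=e^{-K(r+\beta)},\qquad\delta=\varepsilon+\frac{\log K}K,\qquad\xi=\varepsilon+Ke^{-K}.$$

**Definition 4 (The scheme).** The species are $X_\sigma$ for $\sigma\in\Omega$, and $\Theta_j,M_j,H_j$ for $j\in\mathcal J$. Their concentrations are written $p(\sigma)$, $\varepsilon w_j$, $m_j$, $h_j$, and the **output** is $\theta_j=\log w_j$. For $v\notin\sigma$ let $\mathcal J(\sigma,v)=\{j\in\mathcal J:v\in j\subseteq\sigma\cup v\}$. The reactions are as follows, with rate constants chosen to give the stated mass-action fluxes.

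| Reaction | Forward flux | Backward flux |
|---|---|---|
| $X_\sigma+\sum_{j\in\mathcal J(\sigma,v)}\Theta_j\rightleftharpoons X_{\sigma\cup v}$ | $p(\sigma)\prod_{j\in\mathcal J(\sigma,v)}w_j$ | $p(\sigma\cup v)$ |
| $K\Theta_j\rightleftharpoons M_j$ | $e^{-K\beta}w_j^K=a(\theta_j)$ | $m_j$ |
| $K\Theta_j+H_j\rightleftharpoons0$ | $e^{K\beta}w_j^Kh_j=h_j/b(\theta_j)$ | $1$ |

The strands start at the data $p_0$. The output starts at any **admissible** value, meaning $|\theta(0)|_\infty\le\beta-1$, with $m_j(0)=a(\theta_j(0))$ and $h_j(0)=b(\theta_j(0))$.

The species $M_j$ stores $\Theta_j$ when $\theta_j$ approaches $\beta$. The last reaction, in which $0$ stands for the solvent, supplies $\Theta_j$ when $\theta_j$ approaches $-\beta$.

The vector $p_t$ is the law of a Markov chain in which a site turns off at rate $1$ and turns on at rate $\prod_{j\in\mathcal J(\sigma,v)}w_j(t)$. In particular $p_t>0$ for $t>0$. With $y_j=\varepsilon w_j+Km_j-Kh_j$, the conservation laws are
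$$p_t(A)+y(t)=\mu+y(0),\qquad\text{where }|y(0)|_\infty\le C\xi.\tag{6}$$
For every $\theta$, the vector $x_\theta=\big(q_\theta,(\varepsilon e^{\theta_j},a(\theta_j),b(\theta_j))_j\big)$ is a point of detailed balance. We abbreviate $a_j=a(\theta_j(t))$ and $b_j=b(\theta_j(t))$.

**Lemma 2.** For all $t$ and $j$ we have $a_j,b_j<10$ and $m_j+h_j\le4$. In particular $|\theta(t)|_\infty\le\beta+1$.

*Proof.* The buffer equations are
$$\dot m_j=a_j-m_j,\qquad\dot h_j=1-h_j/b_j,\qquad\varepsilon\dot w_j=-\tfrac d{dt}p(A_j)-K\dot m_j+K\dot h_j.$$
Suppose some $a_j$ or $b_j$ reaches $10$, and consider the first such time. Until then $|\theta|_\infty\le\beta+1$, so $|\frac d{dt}p(A_j)|\le C$. By (6), also $|m_j-h_j|\le C/K\le1$.

If $m_j+h_j=4$, then both terms are at least $3/2$. Since $a_jb_j\le1$, we get $\dot m_j+\dot h_j=(a_jb_j-h_j)/b_j+1-m_j<0$. So $m_j+h_j\le4$ up to that time.

If $a_j=10$, then $\varepsilon\dot w_j\le C-6K+K<0$. If $b_j=10$, then $a_j\le1/10$ and $\varepsilon\dot w_j\ge-C-K/10+6K/10>0$. In both cases the quantity that has just reached $10$ is strictly decreasing, a contradiction. ∎

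It follows that the total flux through any one rule during a unit of time is at most $C$. Thus the choice of $\varepsilon$ and $K$ does not rescale time. We also get
$$\mathcal P\ \ge\ I_\theta(p)+\frac1{10}\sum_j\big[d(m_j,a_j)+d(h_j,b_j)\big],\qquad\theta=\theta(t).\tag{7}$$
To see this, note that a binding reaction contributes $(p(\sigma)+p(\sigma\cup v))(1+\prod w_j)$ times the symmetrized relative entropy between the conditional laws of site $v$ under $p$ and $q_\theta$. The two buffer reactions contribute $(m_j-a_j)\log(m_j/a_j)$ and $b_j^{-1}(h_j-b_j)\log(h_j/b_j)$.

The next lemma plays the part that Birch's theorem plays in [1]. Define a penalized log-likelihood by
$$\ell_R(\theta)=\ell(\theta)-\sum_jR_j(\theta_j),\qquad R_j(r)=\varepsilon e^r+a(r)+b(r)-y_j(0)\,r.$$

**Lemma 3.**

1. The function $\ell_R$ has a unique maximizer $\hat\theta$, and $|\hat\theta|_\infty\le\beta$.
2. If $|\theta|_\infty\le\beta+1$, then $\ell^*-\ell(\theta)\le\ell_R(\hat\theta)-\ell_R(\theta)+C\delta n$.
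3. For each $t$, the sum $D(x(t)\|x_\theta)+\ell_R(\theta)$ does not depend on $\theta$.

*Proof.* 1. The function $\ell_R$ is strictly concave and tends to $-\infty$ at infinity. At its maximum,
$$K\big(a(\hat\theta_j)-b(\hat\theta_j)\big)=\mu_j+y_j(0)-q_{\hat\theta}(A_j)-\varepsilon e^{\hat\theta_j}.$$
If $\hat\theta_j>\beta$, the left side exceeds $K/2$ while the right side is at most $C$. If $\hat\theta_j<-\beta$, the left side is below $-K/2$ while the right side is at least $-C$. Both cases are impossible.

2. Clip a maximizer of $\ell$ over the box to the smaller box of radius $\beta-(\log K)/K$. This lowers $\ell$ by at most $C\delta n$, and $R_j\le C\delta$ on the smaller box. Hence $\ell_R(\hat\theta)\ge\ell^*-C\delta n$. Also $R_j\ge-C\delta$ on $[-\beta-1,\beta+1]$, so $\ell(\theta)\ge\ell_R(\theta)-C\delta n$.

3. The part of $D(x\|x_\theta)$ that depends on $\theta$ is
$$-\theta\cdot(p(A)+y)+\log Z(\theta)+\sum_j\big(\varepsilon e^{\theta_j}+a(\theta_j)+b(\theta_j)\big).$$
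By (6), this equals $-\ell_R(\theta)$. ∎

For the lower bounds we need to know that the scheme is slow to leave a metastable state.

**Lemma 4.** Let $p_0=q_{\theta(0)}(\cdot\mid\Omega_0)$ for a nonempty set $\Omega_0\subseteq\Omega$. Let $\lambda$ be the $p_0$-expected number of sites whose flip leaves $\Omega_0$, and put $u(t)=\theta(t)-\theta(0)$.

1. $|u(t)|_1\le C'\lambda e^{C't}$, where $C'$ depends only on $\Delta,\beta,\varepsilon,K$.
2. If $n(1+T)^2\sqrt{\lambda/\varepsilon}\le c$, then $|u(t)|_1\le1$ for all $t\le T$.

*Proof.* Consider a reference chain with the constant parameter $\theta(0)$, in which flips leaving $\Omega_0$ are suppressed. It is reversible with respect to $p_0$.

1. Start the true chain and the reference chain at the same sample of $p_0$, and couple their flips maximally at each site. Let $e_1$ be their expected Hamming distance. Let $e_2$ be the $|\cdot|_1$-distance of $(w,m,h)$ from its initial value. The rates are local and Lipschitz, so $\dot e_1\le C(e_1+e_2+\lambda)$.

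The moments of the reference chain are constant, so likewise $\sum_j|\frac d{dt}p_t(A_j)|\le C(e_1+e_2+\lambda)$. The buffer reactions start in balance, and their fluxes are Lipschitz on the region given by Lemma 2. Hence $\dot e_2\le C'(e_1+e_2+\lambda)$ almost everywhere. Grönwall's inequality proves the claim.

2. Let $r_t$ be the law of the true chain killed on first leaving $\Omega_0$, and let $k(t)$ be the killed mass. Within $\Omega_0$, the relative deviations of the flip rates from the reference rates sum over sites to at most $C|u|_1$. The maximum principle for $r_t/p_0$ therefore gives $r_t\le p_0\exp(C\int_0^t|u|_1)$. As long as $\int_0^t|u|_1\le1$, it follows that $\dot k\le C\lambda$.

Let $W=\sum_{\sigma\in\Omega_0}d(r_t(\sigma),p_0(\sigma))+\sum_id(x_i(t),x_i(0))$, where $i$ ranges over the species $\Theta_j,M_j,H_j$. There are three contributions to $\dot W$.

- Buffer reactions, and flips of surviving strands within $\Omega_0$, are in detailed balance at the initial state. They contribute at most $0$, as in (5).
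- Killing contributes at most $C\lambda$, because $-r\log(r/p_0)\le p_0$.
- Exit flips, and flips of strands already killed, have total flux at most $\dot k+Cnk$. Through the $\Theta_j$ they contribute at most $C$ per unit flux.

Thus $W\le C\lambda n(1+t)^2$. Since $W\ge c\varepsilon|u|^2$, we obtain $|u|_1\le Cn(1+t)\sqrt{\lambda/\varepsilon}$. By hypothesis this is at most $1/(2+2T)$ for $t\le T$. So $\int_0^t|u|_1$ cannot reach $1$ by time $T$, and the bound holds throughout. ∎

## 4 Main Result

Write $F(t)=D(x(t)\|x_{\hat\theta})$, which is at least $D(p_t\|q_{\hat\theta})$. For every $|\theta|_\infty\le\beta$ we have
$$D(x(0)\|x_\theta)\le Cn.\tag{8}$$
Indeed, $q_\theta\ge c^n$, each $\Theta_j$ contributes at most $C$, and each $M_j$ or $H_j$ contributes at most $2\beta Ke^{-K}+1$.

**Theorem 2 (Convergence for all data).** For every graph of maximum degree at most $\Delta$, every $S\subseteq V$, all data, every admissible $\theta(0)$ and every $t>0$,
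$$F(t)\le C|S|+Cne^{-t/\kappa_S},\tag{9}$$
$$\ell^*-\ell(\theta(t))\le C\delta n+C\sqrt{nF(t)/\varepsilon},\tag{10}$$
$$\frac1t\int_0^t\big(\ell^*-\ell(\theta(r))\big)\,dr\le C\delta n+C|S|+\frac{C\kappa_Sn}t.\tag{11}$$
In particular, taking $S=\emptyset$ shows that $x(t)\to x_{\hat\theta}$ on every graph.

*Proof.* Apply Lemma 3.3 at $\hat\theta$ and at the current output $\theta=\theta(t)$. The $\Theta_j$ coordinates of $x(t)$ and $x_\theta$ coincide, so
$$F+\ell_R(\hat\theta)-\ell_R(\theta)=D(p\|q_\theta)+\sum_j\big[d(m_j,a_j)+d(h_j,b_j)\big].$$
By Lemma 1, (7) and (5), the right side is at most $C|S|-\kappa_S\dot F$.

Dropping the nonnegative term $\ell_R(\hat\theta)-\ell_R(\theta)$ and using (8) gives (9). Dropping $F$ instead, integrating, and using Lemma 3.2 gives (11). For (10), combine $\ell(\hat\theta)\ge\ell^*-C\delta n$ with $F\ge c\varepsilon|\theta-\hat\theta|^2$ and the Lipschitz property of $\ell$. ∎

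The set $S$ appears only in the analysis. The reactions do not depend on it.

**Theorem 3 (Size-independent time is equivalent to hyperfiniteness).** Let $\mathcal G$ be a class of graphs of maximum degree at most $\Delta$.

1. Suppose $\mathcal G$ is hyperfinite. For all $\beta>1$, $\eta>0$ and $\varepsilon,K$ with $\delta\le c\eta$, there is a time $T$ such that
$$\ell^*-\ell(\theta(t))\le\eta n\qquad\text{for all }t\ge T,$$
for every $G\in\mathcal G$, all data and every admissible $\theta(0)$.
2. Suppose $\mathcal G$ is not hyperfinite. Then there are $\beta$ and $\eta>0$ with the following property. For all $\varepsilon,K,T$, some $G\in\mathcal G$, some data and some admissible $\theta(0)$ give
$$\ell^*-\ell(\theta(t))\ge\eta n\qquad\text{for all }t\le T.$$

*Proof.* 1. Take $\rho=c\varepsilon\eta^2$ in Definition 2. Then $\kappa_S$ is bounded over $\mathcal G$, and (9) and (10) give the claim.

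2. There is $\rho>0$ such that, for every $s$, some $G\in\mathcal G$ has no set $S$ as in Definition 2. Fix a large $s$ and such a graph.

We first find a large part of $G$ in which small sets expand. Start with $U=V$. Whenever a nonempty $P\subseteq U$ with $|P|\le s$ has fewer than $\rho|P|/2$ neighbours in $U\setminus P$, delete $P$ and those neighbours from $U$. At most $\rho n/2$ vertices are deleted as neighbours. These vertices and the final $U$ together separate $G$ into components of size at most $s$. Hence $|U|>\rho n/2$. Moreover, every $P\subseteq U$ with $|P|\le s$ has at least $\rho|P|/2$ boundary edges in $G[U]$.

Let $\operatorname{cut}(\sigma)$ count the edges of $G[U]$ with exactly one end in $\sigma$. Define $\theta^z$ by
$$\theta^z\cdot A(\sigma)=-g\operatorname{cut}(\sigma)+z\,|\sigma\cap U|.$$
This uses only vertex and edge parameters. Complementing $\sigma$ on $U$ shows that $Z(\theta^z)=e^{z|U|}Z(\theta^{-z})$. Therefore
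$$\ell(\theta^{-z})-\ell(\theta^z)=z\big(|U|-2\,p_0(|\sigma\cap U|)\big).\tag{12}$$

Choose $g$ so that $e\Delta\,e^{1-g\rho/2}\le1/10$, and put $\beta=2g\Delta+3$. Let $\theta(0)=\theta^1$. Let $\Omega_0$ be the set of $\sigma$ for which every component of $\sigma\cap U$ has at most $s$ vertices, and take $p_0=q_{\theta^1}(\cdot\mid\Omega_0)$.

Turning off a component keeps us in $\Omega_0$. So a given connected set $P$ is a component with probability at most $e^{(1-g\rho/2)|P|}$. At most $(e\Delta)^k$ connected sets of size $k$ contain a given vertex. That vertex therefore lies in a component of size $k$ with probability at most $10^{-k}$.

It follows that $p_0(|\sigma\cap U|)\le|U|/9$, and (12) gives $\ell^*-\ell(\theta(0))\ge\rho n/3$. A flip can leave $\Omega_0$ only next to a component of size at least $s/\Delta$, so $\lambda\le Cn10^{-s/\Delta}$. By Lemma 4.1, for $t\le T$,
$$\ell^*-\ell(\theta(t))\ge n\big(\rho/3-C'e^{C'T}10^{-s/\Delta}\big).$$
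Take $\eta=\rho/4$ and $s$ sufficiently large. ∎

**Theorem 4 (The worst-case rate on planar graphs).**

1. For planar graphs of maximum degree at most $\Delta$, all data, every admissible $\theta(0)$ and every $t\ge2$,
$$\frac1t\int_0^t\big(\ell^*-\ell(\theta(r))\big)\,dr\le Cn\Big(\delta+\frac1{\log t}\Big).$$
2. There is $\beta$ with the following property. For all sufficiently large $T$, all $\varepsilon\in[1/T,1]$ and all $K\ge K_0$, some square grid, data and admissible $\theta(0)$ give $\ell^*-\ell(\theta(t))\ge cn/\log T$ throughout $[0,T]$.

*Proof.* 1. For every $r\ge1$, the planar separator theorem gives a set $S$ with $|S|\le Cn/r$ that leaves components of at most $r^2$ vertices [9]. Ordering each component by recursive separation gives cutwidth at most $Cr$. So $\kappa_S\le e^{Cr}$, and for large $t$ we take $r=c\log t$ in (11). For bounded $t$ the claim follows from $\ell^*-\ell(\theta)\le Cn$.

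2. Take the $L\times L$ grid, with $U=V$ and $\theta^z$ as above. We claim that for a large absolute constant $g$,
$$q_{\theta^0}\big(n/5\le|\sigma|\le4n/5\big)\le e^{-L/10}.\tag{13}$$

This is a Peierls estimate. The cut of $\sigma$ is a disjoint union of minimal cuts; fix such a decomposition for each $\sigma$. Minimal cuts are cycles in the planar dual, so at most $Cn3^k$ of them have $k$ edges, with $C$ absolute. By grid isoperimetry, the smaller side of such a cut has at most $k^2$ vertices. Either $\sigma$ or its complement is the symmetric difference of these smaller sides.

For a minimal cut $B$ put $\psi(B)=\min(|B|^2/L,|B|)$. On the event in (13), the cuts in the decomposition satisfy $\sum|B|^2\ge n/5$, and so $\sum\psi(B)\ge L/5$. A given family of disjoint minimal cuts lies in the cut of $\sigma$ with probability at most $e^{-g\sum|B|}$, as flipping their smaller sides shows. Expanding $\prod_B\big(1+(e^{\psi(B)}-1)\big)$ now gives
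$$\mathbb E\,e^{\sum\psi(B)}\le\exp\Big(\sum_{k\ge1}Cn3^k\,\frac{k^2}L\,e^{(1-g)k}\Big)\le e^{L/10}.$$
Markov's inequality proves (13).

Put $\beta=8g+3$, $z=1/(20L)$ and $\theta(0)=\theta^z$. Let $\Omega_0=\{|\sigma|\le n/4\}$ and $p_0=q_{\theta^z}(\cdot\mid\Omega_0)$. For large $L$, symmetry and (13) give $q_{\theta^0}(\Omega_0)\ge1/3$. Hence $\lambda\le3n\,e^{zn}e^{-L/10}=3ne^{-L/20}$. By (12), $\ell^*-\ell(\theta(0))\ge zn/2=L/40$.

With $L=\lceil C\log T\rceil$, Lemma 4.2 applies. The gap therefore stays at least $L/40-1\ge cn/\log T$ up to time $T$. ∎

In these lower bounds the strands are trapped in a metastable phase. We now show that, on uniformly hyperfinite classes, strong spatial mixing at the estimator alone rules out long trapping from every admissible start.

**Theorem 5 (Exponential convergence from mixing at the estimator).** Let $G$ belong to a uniformly hyperfinite class $\mathcal G$. Suppose the data have a maximum likelihood estimator $\theta^*$ with $|\theta^*|_\infty\le\beta-1$, and that $q_{\theta^*}$ is $\gamma$-mixing. Then for every admissible $\theta(0)$ and all $t\ge0$,
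$$D(p_t\|q_{\theta^*})+\varepsilon|\theta(t)-\theta^*|^2+\int_t^{t+1}|\theta(r)-\theta^*|^2\,dr\ \le\ Cn\big(e^{-ct}+\xi^2\big).$$
The constants depend only on $\Delta,\beta,\gamma$ and $\mathcal G$.

*Proof.* Let $u=\theta(t)-\theta^*$, and let a star denote a value at $x_{\theta^*}$. Write $F^*=D(x(t)\|x_{\theta^*})=D(p\|q_{\theta^*})+F_{\rm buf}$, where $F_{\rm buf}$ collects the terms for $\Theta_j,M_j,H_j$. Direct expansion gives
$$\begin{aligned}
u_j(w_j-w_j^*)&=d(w_j,w_j^*)+d(w_j^*,w_j),\\
Ku_j(m_j-m_j^*)&=d(m_j,m_j^*)+d(m_j^*,a_j)-d(m_j,a_j),\\
-Ku_j(h_j-h_j^*)&=d(h_j,h_j^*)+d(h_j^*,b_j)-d(h_j,b_j).
\end{aligned}$$
Multiply the first line by $\varepsilon$, add the three lines, and sum over $j$. By (7), we get $u\cdot(y-y^*)\ge F_{\rm buf}-10\mathcal P$.

Now $\mu=q_{\theta^*}(A)$ and $|y(0)-y^*|_\infty\le C\xi$. So (6) gives
$$u\cdot\big(p(A)-q_{\theta^*}(A)\big)=u\cdot(y(0)-y)\le C\xi\sqrt n\,|u|-F_{\rm buf}+10\mathcal P.$$
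By Theorem 1 and (7), the left side is at least $c\big(|u|^2+D(p\|q_{\theta^*})\big)-C\mathcal P$. Absorbing the term linear in $|u|$, we obtain
$$|u|^2+F^*\le C\mathcal P+C\xi^2n.$$
By (5), $\mathcal P=-\dot F^*$. With (8) this gives $F^*(t)\le Cn(e^{-ct}+\xi^2)$, which bounds the first two terms in the theorem. Integrating the last display over $[t,t+1]$ bounds the third. ∎

For example, let $0<\eta<1/2$, and choose $\varepsilon=c\eta/n$ and $K=O(\log(n/\eta))$ with $Ke^{-K}\le\varepsilon$. Then $D(p_t\|q_{\theta^*})+|\theta(t)-\theta^*|^2\le\eta$ for all $t\ge C\log(n/\eta)$.

Theorem 1 also applies to the classical learning rule with persistent chains [10, 11], in its continuous-time, infinite-population form. That rule is driven rather than detailed balanced, and it has no bias.

**Corollary 1.** Assume the hypotheses of Theorem 5. Let $p_t$ evolve by the same flip rates, but let $\theta$ follow $\dot\theta=\alpha(\mu-p_t(A))$, projected onto the box $|\theta|_\infty\le\beta$. For a sufficiently small constant $\alpha>0$, independent of $n$,
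$$D(p_t\|q_{\theta^*})+|\theta(t)-\theta^*|^2\le Cne^{-ct}.$$

*Proof.* Put $u=\theta-\theta^*$, $e=p(A)-\mu$ and $D=D(p\|q_{\theta^*})$. Inequality (2) with $f=e\cdot A$ gives $|e|^2\le CD$. For almost every $t$,
$$\frac d{dt}(D-u\cdot e)\le-I_\theta(p)+\alpha|e|^2,\qquad\frac d{dt}\frac{|u|^2}{2\alpha}\le-u\cdot e\le C_2I_\theta(p)-c(|u|^2+D).$$
The last step is Theorem 1. For small fixed $\alpha$, the function $|u|^2/(2\alpha)+C_2(D-u\cdot e)$ is comparable to $|u|^2+D$, and its derivative is at most $-c(|u|^2+D)$. Its initial value is at most $Cn$. ∎

The scheme has $2^n$ strand types, but few need ever be present. Consider stochastic mass-action kinetics at volume $N$. Start it with $N$ strands drawn independently from $p_0$, and with the initial buffer counts rounded to integers.

**Proposition 1 (Few molecules suffice).** For every $t$ there is $C'=C'(\Delta,\beta,\varepsilon,K,t)$ such that, for every graph of maximum degree at most $\Delta$, all data and every $j$,
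$$\mathbb E\min\Big(1,\ \sup_{r\le t}|w_j^N(r)-w_j(r)|\Big)\le C'/\sqrt N.$$

*Proof.* Couple the $N$ strands, site by site, with $N$ independent chains that have the same starting points and use the deterministic rates $w(\cdot)$. Let $e_1(r)$ be the maximum over $v$ of the probability that the first strand has differed from its partner at $v$ by time $r$. By exchangeability this applies to every strand. With $z_j=(w_j,m_j,h_j)$, let
$$e_2(r)=\max_j\mathbb E\min\Big(1,\ \sup_{[0,r]}|z_j^N-z_j|\Big).$$

Molecules of $H_j$ are created by a Poisson process of rate $N$. When estimating a given site or clique, stop the process once some clique within distance two has had more than $N(2t+1)$ such creations. This happens by time $t$ with probability at most $Ce^{-cN}$. Until then the conservation laws bound all nearby $z_j^N$ by $C'$, so the relevant rates are bounded and Lipschitz. This gives
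$$e_1(r)\le Ce^{-cN}+C'\int_0^r(e_1+e_2).$$

Up to an error $C'/N$, the drift of $z_j^N$ is the deterministic drift evaluated at the nearby buffer concentrations and the empirical frequencies of local patterns. Those frequencies differ in mean from their probabilities under $p_r$ by at most $Ce_1(r)+N^{-1/2}$. By Doob's inequality, the stopped martingale part has expected supremum at most $C'/\sqrt N$. Hence
$$e_2(r)\le C'/\sqrt N+C'\int_0^r(e_1+e_2).$$
Grönwall's inequality finishes the proof. ∎

Read the output as $\log w_j^N$, clipped to $[-\beta-1,\beta+1]$. Its log-likelihood differs from $\ell(\theta(t))$ by at most $C'n/\sqrt N$ in mean. So at the time $T$ of Theorem 3.1, a number of strands independent of $n$, together with $O(n)$ buffer molecules, achieves expected error at most $2\eta$ per site.

## 5 Related Work and Conclusions

The idea of encoding a maximum likelihood estimator as a chemical equilibrium is from [1]. It was extended to the EM algorithm in [12]. Poole, Ouldridge and Gopalkrishnan [13] use auxiliary species as adjustable potentials in a driven chemical learning rule. Our $\Theta_j$ play a similar role, and they also resemble the demons that store energy in Creutz's microcanonical algorithm [14].

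Exponential convergence is known for each fixed complex balanced network without boundary equilibria [15]. Global convergence of all detailed balanced systems from positive initial conditions has recently been announced [16]. These results give no bound that is uniform over a growing family of networks, and we do not use them.

The closest quantitative results on mass-action kinetics concern nonlinear exchange dynamics. Caputo and Sinclair [17] and Caputo and Morellini [18] treat Ising models at high temperature, and [19] treats independent sets. There the interactions are built into the reactions, and the dynamics fits only one-site statistics. Our scheme learns the interactions as well, and Theorems 2 and 3 need no high-temperature assumption.

For conventional algorithms, Domke [20] proves efficient maximum likelihood learning when every parameter in the search region mixes rapidly. On uniformly hyperfinite classes, Theorem 5 and Corollary 1 require mixing at a single parameter. On general graphs, recovering parameters from sufficient statistics is computationally hard [21].

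Separators have been used explicitly to approximate partition functions [22]. The free energy argument behind Theorem 2 descends from Holley's work on lattice spin dynamics [23]. The trap in Theorem 3.2 is a finite version of the link between nonamenability and Ising phase coexistence in a field, found by Jonasson and Steif [24]. Our results concern the coupled system, in which the parameters move on the same time scale as the spins.

The scheme has limitations. Small bias requires dilute parameter species with correspondingly large rate constants, and buffer reactions of high order $K$. The constant in Proposition 1 grows with the running time and the accuracy. The lower bounds concern this scheme, and they choose the initial parameter concentrations as well as the data. It would be valuable to find a bimolecular scheme with the same guarantees, and to decide whether hyperfiniteness is necessary for every local scheme.
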